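\documentclass[conference]{IEEEtran}

\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pout}{P_{\rm out}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title{Broadcasting Correlated Gaussians to Many Receivers: A Minimum-Rank Bandwidth Threshold for Meeting the Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We send $K$ Gaussian sources with nonsingular covariance $\bC$ over a Gaussian broadcast channel to $K$ receivers with distinct noise levels. Each receiver wants one source, at a distortion below the variance of that source given the sources of the weaker receivers. It is shown that the genie-aided lower bound on the power is attained for some such distortion vector if and only if the bandwidth ratio $\kappa$ is at least $r$, the least rank of a matrix that agrees with $\bC^{-1}$ below the diagonal. When $\kappa\geq r$, a layered hybrid code attains the bound on a set with nonempty interior that reaches arbitrarily small distortions. This gives the exact power-distortion tradeoff on that set, for any number of receivers. The set on which the bound is attained is located up to constant factors for almost every $\bC$ and, when $\kappa\geq K-1$, by a semidefinite criterion that becomes sharp at small distortions. Separate source-channel coding never attains the bound unless the sources are independent.
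\end{abstract}

\section{Introduction}
Suppose that one transmitter observes $K$ correlated Gaussian sources and must deliver each of them to its own receiver over a Gaussian broadcast channel, with $\kappa$ channel uses per source sample.
For $K=2$ and $\kappa=1$ the problem is solved. Uncoded transmission is optimal below an SNR threshold \cite{Bross}, and above it a hybrid digital/analog (HDA) scheme \cite{Tian} meets the outer bound obtained by revealing the weak receiver's source to the strong receiver \cite{Bross,Sound}.
The authors of \cite{Tian} named two further directions: more than two receivers, and mismatched bandwidth.

For two receivers with mismatched bandwidth, HDA schemes and the genie-aided bound were developed in \cite{Hamid}.
Gao and Tuncel \cite{Gao}, using the successive coding of \cite{Nayak}, compared the least power needed by separate source and channel codes with the power required by that bound. They bounded the ratio in a low-distortion region, and showed that it tends to one there as either distortion vanishes. They also noted that the remaining gap may be due in part to the bound itself.
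HDA schemes that contain separate coding as a special case followed in \cite{Koken}.
At matched bandwidth, the two-receiver solution was extended to a vector source at the strong receiver in \cite{Song}, and conditions under which uncoded transmission is optimal for $K$ receivers were found in \cite{Matched}. Uncoded transmission, however, cannot make all the distortions small.

In this paper, we determine for every $K$ the bandwidth at which the genie-aided bound becomes attainable. We assume that the covariance $\bC$ is nonsingular, that the noise levels are distinct, and that no receiver's demand is met by the genie alone.
The threshold is an integer $r$, the least rank of a matrix that agrees with $\bC^{-1}$ below the diagonal, with the receivers listed from weakest to strongest.
If $\kappa\geq r$, the bound is the exact minimum power on a set of distortion vectors with nonempty interior. If $\kappa<r$, it is attained nowhere.
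We have $r=1$ for noisy observations of a common variable, so matched bandwidth then suffices for any number of receivers. In contrast, $r=\lfloor K/2\rfloor$ for almost every $\bC$, and $r=K-1$ for a Gauss-Markov chain with nonzero correlations, ordered like the receivers.
We also locate the set on which the bound is attained. The tradeoff outside this set is not determined here.

Our code is a layered hybrid code in the sense of \cite{Minero}. It is designed, as in \cite{Tian,Song}, to make the genie useless, and it does so for all receivers at once.
The converse differs from the auxiliary-variable bounds of \cite{Reznic,Song,Matched}. It counts dimensions, and shows that the channel input of any code meeting the bound has at least $r$ analog dimensions per source sample.

Section II gives the model and the outer bound. Section III contains the main results, and Section IV compares them with separation-based and earlier hybrid schemes.

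\section{Preliminaries}
Let $K\geq2$. The source blocks $S_1,\dots,S_K\in\R^k$ consist of $k$ i.i.d.\ samples from $\mathcal{N}(0,\bC)$, with $\bC\succ0$. The encoder maps them to $X\in\R^n$. Receiver $i$ observes $Y_i=X+\sqrt{N_i}Z_i$ and forms $\hat S_i(Y_i)$, where
$$
N_1>N_2>\dots>N_K>0 .
$$
The letter $Z$ denotes a standard Gaussian vector, independent of everything else unless stated otherwise. Logarithms are natural, and $S_{<i}=(S_1,\dots,S_{i-1})$, with $S_{\leq i}$, $S_{>i}$, $S_{\geq i}$ defined likewise.

A sequence of codes with $k\to\infty$ and $n/k\to\kappa>0$ \emph{achieves} $(P,\bD)$ if $\E|X|^2\leq nP+o(k)$ and $\E|S_i-\hat S_i|^2\leq kD_i+o(k)$ for all $i$. The least achievable power is $P^*(\bD)$. It is attained, by a diagonal argument.

Regress each source on those of the weaker receivers:
$$
S_i=L_i+\sigma_iE_i,\qquad L_i=\sum_{j<i}b_{ij}S_j ,
$$
where the $E_i$ are independent standard Gaussian vectors. \emph{Throughout the paper, $\bD$ lies in}
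$$
\cD=\{\bD:\ 0<D_i<\sigma_i^2 \text{ for all } i\}.
$$
Put $d_i=D_i/\sigma_i^2$, $\lambda_i=d_i^{1/\kappa}$ and $\pi_i=\lambda_1\cdots\lambda_i$. Empty products equal one. Starting from $P_{K+1}=0$, define
\begin{equation}
w_i=P_{i+1}+N_i,\qquad v_i=w_i/\lambda_i,\qquad P_i=v_i-N_i .
\label{eq:rec}
\end{equation}
With $N_{K+1}=0$, this recursion gives
$$
\Pout(\bD):=P_1=\sum_{i=1}^K\frac{N_i-N_{i+1}}{\pi_i}-N_1 .
$$
This is the power needed when a genie gives $S_{<i}$ to receiver $i$. For $K=2$ it is the bound of \cite{Sound,Hamid}, in the form used in \cite{Gao}. We recall the argument, which is that of Bergmans \cite{Bergmans}, because we shall need its case of equality.

\begin{lemma}\label{lem:outer}
$P^*(\bD)\geq\Pout(\bD)$.
\end{lemma}
\begin{IEEEproof}
For $0\leq i\leq K$ and $N>0$, let
$$
e_i(N)=\frac{1}{2\pi e}\exp\Big(\frac2n h(X+\sqrt NZ\,|\,S_{\leq i})\Big)-N .
$$
Then $0\leq e_i\leq \E|X|^2/n$ and $e_K=0$. The entropy power of $X+\sqrt NZ$ is concave in $N$ \cite{CostaEPI}, and a geometric mean of positive concave functions is concave. So $e_i$ is concave and, being nonnegative, nondecreasing. Next,
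\begin{equation}
I(S_i;Y_i|S_{<i})=\frac n2\log\frac{e_{i-1}(N_i)+N_i}{e_i(N_i)+N_i}\geq\frac k2\log\frac1{d_i}-o(k).
\label{eq:chain}
\end{equation}
Since $e_i(N_i)\geq e_i(N_{i+1})$ for $i<K$, backward induction gives $e_{i-1}(N_i)\geq P_i-o(1)$. Take $i=1$.
\end{IEEEproof}

Our object of study is the set
$$
\cT=\{\bD\in\cD:\ P^*(\bD)=\Pout(\bD)\}.
$$

\section{Main Results}
Let $r$ be the least rank of a real $K\times K$ matrix whose $(i,j)$ entry equals $(\bC^{-1})_{ij}$ for all $i>j$. We begin by expressing $r$ through the regression coefficients. Call $j$ a \emph{pivot} if the vector $(b_{ij})_{i>j}$ is not in the span of the vectors $(b_{il})_{i>j}$, $l<j$. Equivalently, there are numbers $\alpha_i$ such that
\begin{equation}
\sum_{i>j}\alpha_iL_i=S_j+(\text{a linear combination of }S_{>j}).
\label{eq:pivot}
\end{equation}
The index $K$ is never a pivot. The next lemma is a form of triangular minimal rank completion \cite{Woerdeman}.

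\begin{lemma}\label{lem:rank}
There are exactly $r$ pivots, and there are vectors $u_i,u_j'\in\R^r$ with $b_{ij}=\langle u_i,u_j'\rangle$ for all $j<i$.
\end{lemma}
\begin{IEEEproof}
Pivots can be defined in the same way for any array given below the diagonal. In every completion of the array, a pivot column is outside the span of the earlier columns. Conversely, fill in the columns from left to right. Complete a pivot column arbitrarily, and any other column by the combination of earlier columns that matches its given part. Hence the least rank of a completion is the number of pivots.

Now $\bC^{-1}=(I-B)^T{\rm diag}(\sigma_i^{-2})(I-B)$, where $B=(b_{ij})$ is strictly lower triangular. The blocks of $\bC^{-1}$ and $B$ in rows $>j$ and columns $\leq j$ therefore differ by an invertible left factor. So the two arrays have the same pivots.
\end{IEEEproof}

The magnitudes of the coefficients matter as well. For $j<i$, set
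\begin{equation}
\beta_{ij}=b_{ij}p_iq_j,\qquad p_i=\frac{\sqrt{v_i}}{\sigma_i\pi_{i-1}},\qquad q_j=\pi_j\sqrt{\frac{D_j}{w_j}} .
\label{eq:beta}
\end{equation}
By (\ref{eq:rec}), $w_j=\theta_j\pi_j/\pi_K$, where $\theta_j=\sum_{l\geq j}(N_l-N_{l+1})\pi_K/\pi_l$ lies in $[N_K,N_1]$. Hence, for all $i$ and $j$,
\begin{equation}
(p_iq_j)^2=\frac{\theta_i}{\theta_j}\cdot\frac{D_j\pi_j}{\sigma_i^2\pi_{i-1}} .
\label{eq:pq}
\end{equation}
Our coding result is the following.

\begin{lemma}\label{lem:ach}
Suppose that $f_i,g_i\in\R^{\lfloor\kappa\rfloor}$, $1\leq i\leq K$, satisfy $\langle f_i,g_j\rangle=\beta_{ij}$ for all $j<i$, and that for every $i$
\begin{equation}
\begin{bmatrix}1-\lambda_i-|f_i|^2&\eta_i\\ \eta_i&1-\lambda_i-|g_i|^2\end{bmatrix}\succ0,
\label{eq:lmi}
\end{equation}
where $\eta_i=(1-\lambda_i)\sqrt{d_i}-\sqrt{\lambda_i}\langle f_i,g_i\rangle$. Then $\bD\in\cT$. For $\kappa\geq1$, condition (\ref{eq:lmi}) holds whenever $|f_i|,|g_i|<1-\sqrt{\lambda_i}$.
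\end{lemma}

Appendix A gives the construction.

For the converse we need some notation. For a random vector $m$, let $[m]_t=\sqrt t\,m+Z$, with fresh noise, and let $[m]_\infty=m$. Two independent observations $[m]_s$ and $[m]_t$ are together equivalent to $[m]_{s+t}$. Put
$$
\Delta(m|U)=\tfrac1k\E\big|m-\E[m|U]\big|^2,\quad \Phi_t(m|U)=\tfrac2kI(m;[m]_t|U).
$$
The I-MMSE identity \cite{GSV} states that $\Phi_t(m|U)=\int_0^t\Delta(m|U,[m]_s)\,ds$. Thus $\Phi_t$ is concave in $t$, does not increase when $U$ is enlarged, and satisfies
\begin{equation}
t\,\Delta(m|U,[m]_t)\leq\Phi_t(m|U)\leq t\,\Delta(m|U).
\label{eq:immse}
\end{equation}
An \emph{observation of} $\cS$ is a function of $\cS$ and of fresh independent noise.

\begin{lemma}\label{lem:ineq}
Let a sequence of codes achieve $(\Pout,\bD)$. There is $S_0=[X]_{1/N_0}$, with $N_0\to\infty$ and hence $I(X;S_0)=o(k)$, such that the following hold for $1\leq i\leq K$, with $\cS_i=(S_0,\dots,S_i)$ and $m_i=\E[X|\cS_i]$.
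\begin{enumerate}
\item If $U$ is an observation of $\cS_{i-1}$ and $\tau\geq0$ is fixed, then
\begin{align}
\Phi_{1/\sigma_i^2}(L_i|U)&\leq\frac{\Delta(m_{i-1}|U)}{v_i}+o(1),\label{eq:A}\\
\Phi_{1/w_i}(m_i|U,[S_i]_{1/\tau})&\leq\frac{\Delta(m_{i-1}|U)}{v_i}+\frac{\tau}{D_i}+o(1).\label{eq:B}
\end{align}
\item If $U$ is an observation of $\cS_i$ that includes $S_i$, then
\begin{multline}
\Phi_{w_i/v_i^2}(m_{i-1}|U)+\Phi_{1/w_i}(m_i|U)\\
\leq\frac2{v_i}\sqrt{\Delta(m_{i-1}|U)\,\Delta(m_i|U)}+o(1).\label{eq:C}
\end{multline}
\end{enumerate}
\end{lemma}

This is proved in Appendix B. Informally, part 1 says that $m_i$ and $S_{>i}$ determine all later predictors $L_l$, and hence $S_i$ if $i$ is a pivot. Part 2 says that $m_i$ and $S_i$ determine $m_{i-1}$. Going backward from $m_K=X$, we can therefore extract $k$ real numbers from $X$ at each pivot.

We can now prove the threshold. For $c>0$, let
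$$
\cD_c=\Big\{\bD\in\cD:\ D_j\leq c\prod_{j<l<K}\lambda_l\ \text{ for }1\leq j\leq K\Big\}.
$$
Choosing $D_K,D_{K-1},\dots,D_1$ in turn shows that $\cD_c$ has interior points arbitrarily close to the origin.

\begin{theorem}\label{thm:main}
The set $\cT$ is nonempty if and only if $\kappa\geq r$. More precisely:
\begin{enumerate}
\item If $\kappa\geq r$, there is $c>0$, depending only on $\bC$, $\kappa$ and the noise levels, such that $P^*=\Pout$ on $\cD_c$.
\item Every sequence of codes that achieves $(\Pout,\bD)$ for some $\bD\in\cD$ satisfies
\begin{equation}
\liminf_{\tau\to0}\ \liminf_{k\to\infty}\ \frac{I(X;X+\sqrt\tau Z)}{\frac k2\log(1/\tau)}\geq r .
\label{eq:dim}
\end{equation}
In particular, $P^*>\Pout$ on all of $\cD$ if $\kappa<r$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For part 1, let $\bD\in\cD_c$. Since $\pi_{i-1}\geq\pi_{K-1}$, (\ref{eq:pq}) gives $(p_iq_j)^2\leq cN_1/(N_K\sigma_i^2)$ for all $i\geq2$ and $j<K$. Take $u_i,u_j'$ from Lemma~\ref{lem:rank}, viewed in $\R^{\lfloor\kappa\rfloor}$. Put $f_i=\alpha p_iu_i$ for $i\geq2$, $g_j=q_ju_j'/\alpha$ for $j<K$, and $f_1=g_K=0$. With $\alpha^2=\max_{j<K}q_j/\max_{i\geq2}p_i$, all these vectors have norm $O(c^{1/4})$. Also $D_i\leq c$ for all $i$. So the matrix in (\ref{eq:lmi}) tends to the identity as $c\to0$, uniformly on $\cD_c$, and Lemma~\ref{lem:ach} applies.

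For part 2, fix an integer $M$ and $\tau\in(0,1)$. Below, $O(\cdot)$ hides constants independent of $k$ and $\tau$, and $o(1)$ vanishes as $k\to\infty$ with $\tau$ fixed. Note that $\E|m_i|^2\leq\E|X|^2=O(k)$. Write $A_i=[m_i]_{1/\tau}$ and $\varphi_i=\Phi_{1/\tau}(m_i|S_{>i})$. Then $\Delta(m_i|A_i)\leq n\tau/k$, and by the chain rule
\begin{equation}
\varphi_i=\tfrac2kI(S_i;A_i|S_{>i})+\Phi_{1/\tau}(m_i|S_{\geq i}).
\label{eq:split}
\end{equation}

We first compare the last term with $\varphi_{i-1}$. Let $t=w_i/v_i^2$ and $\delta_l=\Delta(m_{i-1}|S_i,A_i,[m_{i-1}]_{lt})$. Applying (\ref{eq:C}) and (\ref{eq:immse}) with $U=(S_i,A_i,[m_{i-1}]_{lt})$ gives
$$
t\,\delta_{l+1}\leq\frac2{v_i}\sqrt{\kappa\tau\delta_l}+o(1).
$$
As $\delta_0=O(1)$, it follows that $\delta_M\leq O(\tau^{1-2^{-M}})+o(1)$. By the chain rule and the Gaussian maximum entropy bound,
$$
\varphi_{i-1}\leq\tfrac2kI\big(m_{i-1};A_i,[m_{i-1}]_{Mt}\big|S_{\geq i}\big)+\tfrac nk\log\Big(1+\frac{k\delta_M}{n\tau}\Big).
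$$
In the first term, $A_i$ contributes at most $\Phi_{1/\tau}(m_i|S_{\geq i})$ by data processing, and $[m_{i-1}]_{Mt}$ contributes $O(1)$ by (\ref{eq:immse}). Hence
\begin{equation}
\varphi_{i-1}\leq\Phi_{1/\tau}(m_i|S_{\geq i})+\kappa2^{-M}\log\tfrac1\tau+O(1)+o(1).
\label{eq:back}
\end{equation}

Next, let $i$ be a pivot. Put $U_i=A_i$ and $U_l=(U_{l-1},S_l,[m_l]_{1/w_l})$ for $l>i$, so that $U_l$ is an observation of $\cS_l$. By (\ref{eq:B}) with $S_l$ observed exactly, and (\ref{eq:immse}),
$$
\Delta(m_l|U_l)\leq\lambda_l\,\Delta(m_{l-1}|U_{l-1})+o(1).
$$
All these errors are therefore $O(\tau)+o(1)$. By (\ref{eq:A}), so is $\Delta(L_l|U_{l-1},[L_l]_{1/\sigma_l^2})$ for each $l>i$. Let $T$ collect the observations $[m_l]_{1/w_l}$ and $[L_l]_{1/\sigma_l^2}$, $l>i$. Then (\ref{eq:pivot}) gives $\Delta(S_i|A_i,S_{>i},T)=O(\tau)+o(1)$. Given $S_{>i}$, the source $S_i$ is Gaussian with positive variance. Moreover $I(S_i;T|A_i,S_{>i})=O(k)$, since $T$ is the output of Gaussian channels of bounded SNR. The Gaussian rate-distortion bound now yields
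\begin{equation}
\tfrac2kI(S_i;A_i|S_{>i})\geq\log\tfrac1\tau-O(1)-o(1).
\label{eq:fwd}
\end{equation}

Combine (\ref{eq:split})--(\ref{eq:fwd}) and sum over $i$. Since $\varphi_0\geq0$ and there are $r$ pivots,
$$
\varphi_K\geq(r-K\kappa2^{-M})\log\tfrac1\tau-O(1)-o(1).
$$
As $\varphi_K=\Phi_{1/\tau}(X)$ and $M$ is arbitrary, (\ref{eq:dim}) follows. Finally, $\varphi_K\leq\kappa\log(1+\Pout/\tau)+o(1)$, so $\kappa\geq r$.
\end{IEEEproof}

\begin{remark}
If the sources are independent noisy observations of one Gaussian variable, then $\bC$ and $\bC^{-1}$ are rank-one perturbations of diagonal matrices, and $r=1$. For almost every $\bC$, the pivots are the indices $j\leq K/2$, and $r=\lfloor K/2\rfloor$. If $S_1-S_2-\dots-S_K$ is a Markov chain with nonzero correlations, every $j<K$ is a pivot, and $r=K-1$. Finally, $r=0$ only for independent sources.
\end{remark}

We now ask how much larger $\cT$ can be than the sets just found. Let
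$$
\gamma(\bD)=\inf\Big\{\max_i|f_i|\,\max_j|g_j|:\ \langle f_i,g_j\rangle=\beta_{ij}\text{ for }j<i\Big\},
$$
where the vectors may have any dimension. This is the factorization norm $\gamma_2$, minimized over completions of $(\beta_{ij})$, and it is the value of a semidefinite program. Dimension $K-1$ suffices, since the $f_i$ can be projected on the span of $g_1,\dots,g_{K-1}$.

\begin{theorem}\label{thm:shape}
Let $\bD\in\cD$.
\begin{enumerate}
\item If $\gamma(\bD)>1$, then $\bD\notin\cT$. If $\kappa\geq K-1$ and $\gamma(\bD)<(1-\max_i\sqrt{\lambda_i})^2$, then $\bD\in\cT$.
\item If $\kappa\geq r$ and the last row of $\bC^{-1}$ has no zero entry, then $\cD_c\subseteq\cT\subseteq\cD_{c'}$ for some constants $c,c'>0$.
\item Let $K\geq3$ and $(\bC^{-1})_{K1}\neq0$. For all small enough $D$, the point $(D,\dots,D)$ lies in $\cT$ if $\kappa>K-2$, and outside $\cT$ if $\kappa<K-2$.
\end{enumerate}
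\end{theorem}
\begin{IEEEproof}
The first assertion is proved in Appendix C. For the second, rescale a nearly optimal factorization so that the two maxima are equal, and apply Lemma~\ref{lem:ach}.

By the first assertion, $|\beta_{Kj}|\leq1$ on $\cT$. By (\ref{eq:pq}), this implies
\begin{equation}
b_{Kj}^2D_j\leq\frac{N_1}{N_K}\sigma_K^2\prod_{j<l<K}\lambda_l,\qquad j<K.
\label{eq:nec}
\end{equation}
Since $(\bC^{-1})_{Kj}=-b_{Kj}/\sigma_K^2$ and $D_K<\sigma_K^2$, part 2 follows from (\ref{eq:nec}) and Theorem~\ref{thm:main}.

In part 3, the product in (\ref{eq:nec}) for $j=1$ is a constant times $D^{(K-2)/\kappa}$. If $\kappa<K-2$, then (\ref{eq:nec}) fails for small $D$. If $\kappa>K-2$, the point lies in $\cD_c$ for small $D$. Moreover $r\leq K-2$, because $b_{K1}\neq0$ prevents $K-1$ from being a pivot. So Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}
The two thresholds in part 1 merge as $\bD\to0$. By part 2, for $K\geq3$ and almost every $\bC$, small distortions alone do not make the bound tight, whatever the bandwidth. The bound fails whenever an intermediate receiver is too demanding compared with a weaker one.
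\end{remark}

\section{Performance comparison}
\subsection{Separation-based schemes}
In a separate scheme, $X$ is a function of messages whose total rate is at most the capacity of the best receiver. Let $P_{\rm sep}(\bD)$ be the infimum of the powers with which such schemes achieve $\bD$.

\begin{theorem}
If $\bC$ is not diagonal, then $P_{\rm sep}>\Pout$ on all of $\cD$, for every $\kappa$. Hence separation is strictly suboptimal on $\cT$.
\end{theorem}
\begin{IEEEproof}
Otherwise a diagonal argument gives codes that achieve $(\Pout,\bD)$ with $H(X)=O(k)$. The left side of (\ref{eq:dim}) is then zero, while $r\geq1$.
\end{IEEEproof}

The ratio $P_{\rm sep}/\Pout$, introduced in \cite{Gao} as an upper bound on the loss of separation, is thus the true loss exactly on $\cT$. When $\kappa<r$, it overstates the loss everywhere in $\cD$.

\subsection{Hybrid Digital/Analog (HDA) schemes}
For $K=2$ and $\kappa=1$, taking $f_i=g_i$ in Lemma~\ref{lem:ach} gives the condition $\beta_{21}^2<(1-\lambda_1)(1-\lambda_2)$. After substitution, this is the SNR condition under which the HDA scheme of \cite{Tian} takes over from uncoded transmission.

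The uncoded scheme of \cite{Matched} sends a single linear combination of the sources, so $\sum_iD_i$ is at least the smallest eigenvalue of $\bC$. For small $c$, the set $\cD_c$ is therefore disjoint from the region solved there.

Lemma~\ref{lem:ach} also applies at moderate distortions. Let $K=3$ and $\kappa=1$, with unit variances, all correlations equal to $1/2$, $(N_1,N_2,N_3)=(4,2,1)$ and $\bD=(\frac14,\frac3{16},\frac16)$. Then every $\lambda_i$ equals $\frac14$, and
$$
\beta_{21}^2=\tfrac5{66},\qquad\beta_{31}^2=\tfrac4{33},\qquad\beta_{32}^2=\tfrac1{40}.
$$
The choice $f_1=g_1=0.8$ satisfies (\ref{eq:lmi}). It gives $f_2\approx0.344$, $f_3\approx0.435$ and $g_2\approx0.363$, and we take $g_3=0$. These four numbers are below $1-\sqrt{\lambda_i}=\frac12$, so $P^*(\bD)=\Pout(\bD)=84$. If instead the correlation between $S_1$ and $S_3$ is $1/4$, the sources form a Markov chain and $r=2$. At matched bandwidth the bound is then attained nowhere in $\cD$.

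\section{Conclusion}
For nonsingular Gaussian sources, distinct noise levels and distortions in $\cD$, the genie-aided bound can be met exactly when the bandwidth ratio is at least the minimum rank $r$. In that case it is the optimal power on a full-dimensional set of distortions, for any number of receivers. Every code that meets it uses at least $r$ analog dimensions per source sample, which rules out separate coding for dependent sources. The optimal power outside $\cT$ remains open in general.

\appendices
\section{Proof of Lemma \ref{lem:ach}}
We begin with the last claim. If $\kappa\geq1$, then $d_i\leq\lambda_i$. Under the stated norm bounds, the diagonal entries in (\ref{eq:lmi}) exceed $2\sqrt{\lambda_i}(1-\sqrt{\lambda_i})$, while $|\eta_i|$ is at most this number.

For the main claim, we may assume that $\kappa$ is rational. Indeed, $p_i,q_j,\lambda_i$ and $\Pout$ are continuous in $\kappa$, and (\ref{eq:lmi}) is strict. For irrational $\kappa$, after rescaling the vectors, the hypothesis therefore holds at all slightly smaller rational ratios, and the spare channel uses can stay idle.

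Let $\kappa=n_0/k_0$, and treat $k_0$ source samples and $n_0$ channel uses as one letter. Let $F_i$ and $G_i$ be the $n_0\times k_0$ matrices obtained by padding $f_i\otimes I_{k_0}$ and $g_i\otimes I_{k_0}$ with zero rows. Then $F_i^TG_j=\beta_{ij}I$ for $j<i$.

\emph{One layer.} Dropping the index $i$, let $\xi,\zeta\in\R^{n_0}$ and $E,\nu\in\R^{k_0}$ be centered and jointly Gaussian, with
$$
\Cov(\xi,\zeta,E,\nu)=\begin{bmatrix}I&\sqrt\lambda I&F&0\\ \sqrt\lambda I&I&0&-G\\ F^T&0&I&\sqrt dI\\0&-G^T&\sqrt dI&I\end{bmatrix}.
$$
This is a covariance matrix: the Schur complement of its $(\xi,\zeta)$ block is the matrix in (\ref{eq:lmi}), divided by $1-\lambda$ and tensored with $I$. Define $\Omega=(\Omega',\Omega'')$ by
\begin{align}
\xi&=\Omega'+\sqrt{\lambda/d}\,GE+\sqrt\lambda\,\zeta,\label{eq:om1}\\
E&=\Omega''+\sqrt{d/\lambda}\,G^T\xi+\sqrt d\,\nu.\label{eq:om2}
\end{align}
Computing covariances shows that $\Omega$ is independent of $(\zeta,\nu)$. So $\zeta$ is independent of $(\Omega,E)$, and $\nu$ is independent of $(\Omega,\xi)$. Hence $\Cov(E|\Omega,\xi)=dI$, and
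$$
I(\xi;\Omega,E)=\tfrac{n_0}2\log\tfrac1\lambda=\tfrac{k_0}2\log\tfrac1d=I(E;\Omega,\xi).
$$
Subtracting $I(E;\xi|\Omega)$ gives
\begin{equation}
I(\Omega;\xi)=I(\Omega;E).
\label{eq:bal}
\end{equation}

\emph{Stacking the layers.} Take the pairs $(E_i,\Omega_i)$ independent, and let $S_i=L_i+\sigma_iE_i$. Put
$$
X_i=\sqrt{v_i}\big(\Omega_i'+\sqrt{\lambda_i/d_i}\,G_iE_i\big),\qquad \mu_i=\sum_{j\leq i}X_j,
$$
and $X=\mu_K$. By (\ref{eq:om1}), $X_i$ has covariance $v_i(1-\lambda_i)I=(P_i-P_{i+1})I$. So $X$ has power $\Pout$. The vector $(Y_i-\mu_i)/\sqrt{w_i}$ is standard Gaussian and independent of the first $i$ layers, so we may take it as $\zeta_i$. Then $\xi_i=(Y_i-\mu_{i-1})/\sqrt{v_i}$, and $(\xi_i,E_i,\Omega_i)$ is independent of the earlier layers.

In the manner of dirty-paper coding \cite{CostaDPC}, define
$$
W_i=\Omega_i+\Lambda_i\mu_{i-1}/\sqrt{v_i},\qquad\Lambda_i=\E[\Omega_i\xi_i^T].
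$$
The pair $(S_{\leq i},W_{\leq i})$ is in linear bijection with the first $i$ layers. The upper block of $\Lambda_i$ is $(1-\lambda_i)I-\sqrt{\lambda_i/d_i}\,G_iF_i^T$. Writing $W_i'$ for the upper block of $W_i$, we obtain
\begin{equation}
\mu_i=\lambda_i\mu_{i-1}+\sqrt{v_i}\,W_i'+\sqrt{w_i/D_i}\,G_i(S_i-\rho_i),
\label{eq:mu}
\end{equation}
where $\rho_i=L_i-\sigma_iF_i^T\mu_{i-1}/\sqrt{v_i}$.

We claim that $\rho_i$ is a linear function of $W_{<i}$, and that
$$
\mu_i-\sum_{j\leq i}\frac{\pi_i}{q_j}\,G_jS_j
$$
is a linear function of $W_{\leq i}$. Assume the second statement for $i-1$; it is trivial for $\mu_0=0$. Up to a function of $W_{<i}$, the coefficient of $S_j$ in $\rho_i$ is then $b_{ij}I-F_i^TG_j/(p_iq_j)=0$. This proves the first statement for $i$, and (\ref{eq:mu}) proves the second.

Now write
\begin{align*}
S_i&=\rho_i+\sigma_iF_i^TY_i/\sqrt{v_i}+\sigma_i(E_i-F_i^T\xi_i),\\
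W_i&=\Lambda_iY_i/\sqrt{v_i}+(\Omega_i-\Lambda_i\xi_i).
\end{align*}
The two terms in parentheses are jointly independent of $\xi_i$ and the earlier layers, hence of $(Y_i,S_{<i},W_{<i})$. So $(S_i,W_i)$ is independent of $S_{<i}$ given $(Y_i,W_{<i})$. This has two consequences. First,
$$
\Cov(S_i|Y_i,W_{\leq i})=\sigma_i^2\Cov(E_i|\xi_i,\Omega_i)=D_iI .
$$
Second, with $S=S_{\leq K}$, (\ref{eq:bal}) gives
\begin{align*}
I(W_i;Y_i|W_{<i})&=I(W_i;S_{<i}|W_{<i})+I(\Omega_i;\xi_i)\\
&=I(W_i;S_{<i}|W_{<i})+I(\Omega_i;E_i)\\
&=I(W_i;S|W_{<i}).
\end{align*}

\emph{The code.} Multiply $X$ by $1+\epsilon$. This does not increase the estimation errors. It strictly increases the Gaussian mutual information $I(W_i;Y_i|W_{<i})$, unless that is zero. We can therefore choose rates with
$$
I(W_i;S|W_{<i})<R_i<I(W_i;Y_i|W_{<i}).
$$
If both sides are zero, we use a single codeword, for which the covering below is exact and no decoding is needed. Draw a random superposition codebook of length $\ell$, with $e^{\ell R_i}$ words from $p(w_i|w_{<i})$ for each choice of the earlier indices.

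We use the likelihood encoder \cite{SongCuff}. In an \emph{ideal} system, the indices are uniform, the source is generated from the selected words through $p(s|w_{\leq K})$, and $X$ is computed letter by letter from $(S,W_{\leq K})$. This is ordinary superposition coding over a memoryless channel. Since $R_j<I(W_j;Y_i|W_{<j})$ for $j\leq i$, receiver $i$ decodes $W_1,\dots,W_i$ with vanishing error probability. It then estimates $S_i$ linearly. Averaged over codebooks, the transmitted letters are i.i.d., so the empirical power and distortions converge in probability to their single-letter values.

The soft-covering lemma \cite[Sec.~VII]{Cuff} states the following. Let $A^\ell$ be i.i.d., and draw $e^{\ell R}$ words from $p(w|a)$, with $R>I(W;S|A)$. Then the output law of $p(s|a,w)$, driven by a uniformly chosen word, approaches that of $p(s|a)$ in expected total variation. Apply this with $A=W_{<i}$ for $i=K,\dots,1$. By the triangle inequality, the ideal source law given the codebook approaches the true one. The real encoder draws the indices from their ideal posterior given the source, so the real and ideal systems are equally close.

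Fix a codebook and a value of the encoder's randomness for which the probability of excess power or distortion vanishes. Let the encoder send $0$ when the power is excessive, and let decoder $i$ output $0$ when $|\hat S_i|^2>k(\bC_{ii}+1)$. By uniform integrability, the constraints then hold in expectation. Letting $\epsilon\to0$ gives $P^*\leq\Pout$.
\hspace*{\fill}$\blacksquare$\par

\section{Proof of Lemma \ref{lem:ineq}}
The first two steps combine Costa's inequality, Talagrand's inequality and continuity of entropy, as Polyanskiy and Wu did for the interference channel \cite{PW}. Conditioning on a weak side observation is a device familiar from stochastic localization \cite{EM}.

\emph{Step 1: Gaussian approximations.} Since $e_0(N_1)\leq P_1+o(1)$, forward induction in (\ref{eq:chain}) shows that every inequality in the proof of Lemma~\ref{lem:outer} is asymptotically tight:
\begin{equation}
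e_{i-1}(N_i)\to P_i,\qquad e_i(N_i)\to P_{i+1}.
\label{eq:tight}
\end{equation}
For $0<i<K$, the concave function $e_i$ thus tends to $P_{i+1}$ at the two distinct points $N_{i+1}$ and $N_i$. So $e_i(N)\leq P_{i+1}+o(1)$ for each fixed $N\geq N_1$. This also holds, trivially, for $i=0$ and $i=K$. Let $N_0\to\infty$ so slowly that it holds at $N=N_0$. By (\ref{eq:immse}),
\begin{equation}
\E|X-m_i|^2\leq nN_0\log\Big(1+\frac{e_i(N_0)}{N_0}\Big)\leq nP_{i+1}+o(k).
\label{eq:var}
\end{equation}

Call a vector $Y\in\R^a$ \emph{nearly $\mathcal{N}(m,v)$ given $\cS$} if $m$ is a function of $\cS$, $\E|Y-m|^2\leq av+o(k)$, and $h(Y|\cS)\geq\frac a2\log2\pi ev-o(k)$. The conditional divergence from $\mathcal{N}(m,vI)$ is then
\begin{equation}
\frac a2\log2\pi v+\frac{\E|Y-m|^2}{2v}-h(Y|\cS)=o(k).
\label{eq:kl}
\end{equation}
Conditioning on $S_0$ lowers the entropies involved by at most $I(X;S_0)=o(k)$. So (\ref{eq:tight}) and (\ref{eq:var}) show that
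\begin{itemize}
\item $Y_i$ is nearly $\mathcal{N}(m_{i-1},v_i)$ given $\cS_{i-1}$;
\item $Y_i$ is nearly $\mathcal{N}(m_i,w_i)$ given $\cS_i$;
\item $S_i$ is nearly $\mathcal{N}(L_i,\sigma_i^2)$ given $\cS_{i-1}$.
\end{itemize}
Equality in (\ref{eq:chain}) also gives $h(S_i|\cS_{i-1},Y_i)=\frac k2\log2\pi eD_i+o(k)$. The distortion constraint bounds $h(S_i|Y_i)$ above by the same expression. Hence
\begin{equation}
I(S_i;\cS_{i-1}|Y_i)=o(k).
\label{eq:markov}
\end{equation}

\emph{Step 2: a comparison.} If $Y$ is nearly $\mathcal{N}(m,v)$ given $\cS$, $\E|m|^2=O(k)$, and $U$ is an observation of $\cS$, then
\begin{equation}
\tfrac2kI(\cS;Y|U)\geq\Phi_{1/v}(m|U)-o(1).
\label{eq:comp}
\end{equation}
To see this, recall Talagrand's inequality \cite{Talagrand}: the squared Wasserstein distance from $\mathcal{N}(m,vI)$ is at most $2v$ times the divergence. Applied conditionally on $\cS$, it gives a standard Gaussian $Z$, coupled to $Y$ and independent of $(\cS,U)$, with
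\begin{equation}
\E|Y-Y^\circ|^2=o(k),\qquad Y^\circ=m+\sqrt vZ .
\label{eq:couple}
\end{equation}
Let $q_U$ be the density of $Y^\circ$ given $U$. By (\ref{eq:kl}) and convexity of divergence, $h(Y|U)\geq-\E\log q_U(Y)-o(k)$. By \cite[Prop.~2]{PW},
$$
|\nabla\log q_U(y)|\leq\big(3|y|+4\E[\,|m|\mid U]\big)/v .
$$
With (\ref{eq:couple}) and Cauchy--Schwarz, this gives $\E\log q_U(Y)=\E\log q_U(Y^\circ)+o(k)$. So $h(Y|U)\geq h(Y^\circ|U)-o(k)$. Since $h(Y|\cS)\leq\frac a2\log2\pi ev+o(k)$, (\ref{eq:comp}) follows.

From now on, write $\cS,Y,v,w$ for $\cS_{i-1},Y_i,v_i,w_i$.

\emph{Step 3: part 1.} The information $I(\cS;Y|U)$ is at most the divergence of the law of $Y$ given $\cS$ from $\mathcal{N}(\E[m_{i-1}|U],vI)$. Since $\E[Y|\cS]=m_{i-1}$, this divergence is $k\Delta(m_{i-1}|U)/(2v)+o(k)$. Also $I(\cS;S_i|Y,U)=o(k)$ by (\ref{eq:markov}). Hence
\begin{equation}
\tfrac2kI(\cS;S_i,Y|U)\leq\Delta(m_{i-1}|U)/v+o(1).
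\label{eq:star}
\end{equation}
Dropping $Y$ and applying (\ref{eq:comp}) to $S_i$ proves (\ref{eq:A}). Next, with $V=[S_i]_{1/\tau}$,
$$
I(\cS_i;Y|U,V)\leq I(\cS;S_i,Y|U)+I(S_i;Y|\cS,V).
$$
The last term is $I(S_i;Y|\cS)-I(V;Y|\cS)$. Estimating $S_i+\sqrt\tau Z$ by $\hat S_i$ shows that it is at most
$$
\frac k2\log\frac{\sigma_i^2}{D_i}-\frac k2\log\frac{\sigma_i^2+\tau}{D_i+\tau}+o(k)\leq\frac{k\tau}{2D_i}+o(k).
$$
Now (\ref{eq:star}) and (\ref{eq:comp}) give (\ref{eq:B}).

\emph{Step 4: part 2.} We show that the code nearly maximizes correlation minus information among all couplings of $\cS$ and $Y$ given $U$, and then exhibit a competing coupling. This is the variational principle of entropic optimal transport; see \cite{Bai} for information-constrained couplings in converses.

Let $Y'$ be jointly distributed with $(\cS,U)$, with $I(\cS;Y'|U)<\infty$, and let $(U,Y')$ have the law of $(U,Y)$. Since $U$ includes $S_i$,
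\begin{align*}
h(Y'|\cS,U)&\leq h(Y'|\cS)+h(S_i|\cS,Y')-h(S_i|\cS)\\
&\leq\frac n2\log2\pi v+\frac{\E|Y'-m_{i-1}|^2}{2v}\\
&\qquad+h(S_i|Y)-h(S_i|\cS).
\end{align*}
For $Y'=Y$, the first line is an equality, because $U$ is an observation of $(\cS,S_i)$. The second is then tight to within $o(k)$, by (\ref{eq:kl}) and (\ref{eq:markov}). Subtract the two cases, and put $\tilde m=m_{i-1}-\E[m_{i-1}|U]$. As $Y$ and $Y'$ have the same law given $U$,
\begin{equation}
I(\cS;Y|U)-I(\cS;Y'|U)\leq\tfrac1v\E\langle\tilde m,Y-Y'\rangle+o(k).
\label{eq:ot}
\end{equation}
Since $\E[Y|\cS_i,U]=m_i$, Cauchy--Schwarz gives
\begin{equation}
\E\langle\tilde m,Y\rangle\leq k\sqrt{\Delta(m_{i-1}|U)\Delta(m_i|U)}.
\label{eq:cs}
\end{equation}

To construct $Y'$, let $t=w/v^2$ and $\Phi=\Phi_t(m_{i-1}|U)$. Let $O_s=sm_{i-1}+B_s$, where $B$ is an independent Brownian motion. By the innovations theorem \cite[Ch.~7]{LS},
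$$
\tilde B_s=B_s+\int_0^s\big(m_{i-1}-\E[m_{i-1}|U,O_u]\big)\,du
$$
is a standard Brownian motion conditionally on $U$. So $Z'=\tilde B_t/\sqrt t$ is standard Gaussian and independent of $U$. By the I-MMSE identity and data processing,
$$
\E\langle\tilde m,Z'\rangle=k\Phi/\sqrt t,\qquad I(\cS;Z'|U)\leq k\Phi/2 .
$$

Take $Z$ from (\ref{eq:couple}), applied to $Y$ given $\cS_i$. Feed $(U,Z')$ into the conditional law of $(Y,m_i)$ given $(U,Z)$, using fresh randomness, and call the output $(Y',m')$. Then $(U,Z',Y',m')$ has the law of $(U,Z,Y,m_i)$, and $I(\cS;Y'|U)\leq k\Phi/2$. The vector $m'$ is independent of $Z'$ given $U$, and of $\cS$ given $(U,Z')$. It is therefore independent of $\cS$ given $U$, and $\E\langle\tilde m,m'\rangle=0$. Since $\E|Y'-m'-\sqrt wZ'|^2=o(k)$,
$$
\E\langle\tilde m,Y'\rangle=\sqrt{w/t}\,k\Phi+o(k)=vk\Phi+o(k).
$$
Substituting this and (\ref{eq:cs}) in (\ref{eq:ot}), we get
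$$
\Phi+\tfrac2kI(\cS;Y|U)\leq\tfrac2v\sqrt{\Delta(m_{i-1}|U)\Delta(m_i|U)}+o(1).
$$
Finally, $I(\cS;Y|U)=I(\cS_i;Y|U)$, so (\ref{eq:comp}) gives (\ref{eq:C}).
\hspace*{\fill}$\blacksquare$\par

\section{Proof of the First Assertion of Theorem \ref{thm:shape}}
Let a sequence of codes achieve $(\Pout,\bD)$. We show that $\gamma(\bD)\leq1$ by measuring the sensitivity of $m_i$ to small perturbations of the sources. We write $\Lim$ for limits along fixed ultrafilters, as $k\to\infty$ or as $\tau\to0$.

Fix $i$. For an $i\times i$ matrix $\Sigma\succeq0$, let $V(\Sigma)$ be $S_{\leq i}$ with independent $\mathcal{N}(0,\Sigma)$ noise added to each of its $k$ samples. For $\mathbf t=(t_1,\dots,t_i)$ with $t_j\geq1/w_j$, let $T_{\mathbf t}=([m_j]_{t_j})_{j\leq i}$. For $x\in\R^i$ and $j\leq i$, define
\begin{align*}
a_{ij}(x)&=\inf_{\mathbf t}\Lim_\tau\Lim_k\ \tau^{-1}\Delta\big(m_j|S_0,V(\tau xx^T),T_{\mathbf t}\big),\\
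\Psi_{\mathbf t}(\Sigma)&=\Lim_k\ \tfrac2kI\big(S_{\leq i};T_{\mathbf t}|S_0,V(\Sigma)\big).
\end{align*}
By monotonicity, the infimum is the limit as $\min_jt_j\to\infty$.

\emph{Step 1: finiteness.} Put $U_0=S_0$ and $U_j=(U_{j-1},[S_j]_{1/\tau},[m_j]_{t_j})$. Start from $\Delta(m_0|U_0)=0$, and apply (\ref{eq:B}), (\ref{eq:immse}) and concavity of $\Phi_t$ in turn. By induction, both $\Delta(m_j|U_j)$ and $\Phi_{t_j}(m_j|U_{j-1},[S_j]_{1/\tau})$ are $O(\tau)+o(1)$. The chain rule then gives $\Psi_{\mathbf t}(\tau I)=O(\tau)$. Since $V(\tau|x|^2I)$ is a degraded version of $V(\tau xx^T)$, the limits that define $a_{ij}(x)$ are finite.

\emph{Step 2: each $a_{ij}$ is a quadratic form.} Fix $\mathbf t$, and let $\psi_k(\Sigma)=\frac2kh(V(\Sigma)|S_0,T_{\mathbf t})$ and $\psi=\Lim_k\psi_k$. With $\bC_i$ the covariance of the first $i$ sources,
$$
\Psi_{\mathbf t}(\Sigma)=\psi(\Sigma)-\psi(0)-\log\det(I+\bC_i^{-1}\Sigma).
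$$
By data processing and Step 1, for every $\Sigma$,
\begin{equation}
0\leq\psi(\Sigma+\delta I)-\psi(\Sigma)\leq\psi(\delta I)-\psi(0)=O(\delta).
\label{eq:sub}
\end{equation}
By de Bruijn's identity, the gradient of $\psi_k$ at $\Sigma\succ0$ is $J_k(\Sigma)$, the conditional Fisher information matrix averaged over the $k$ samples. This matrix does not increase when noise is added. So $\delta\,{\rm tr}\,J_k(\delta I)\leq\psi_k(\delta I)-\psi_k(0)$, and the monotone limit $J=\lim_{\delta\to0}\Lim_kJ_k(\delta I)$ is finite. For fixed $\epsilon>0$, the same monotonicity gives
$$
\psi(\tau xx^T+\tau\epsilon I)-\psi(\tau\epsilon I)=\tau x^TJx+o(\tau).
$$
By (\ref{eq:sub}), the left side differs from $\psi(\tau xx^T)-\psi(0)$ by $O(\tau\epsilon)$. Letting $\epsilon\to0$, we find that $\Psi_{\mathbf t}(\tau xx^T)/\tau$ tends to a quadratic form in $x$.

Now apply (\ref{eq:immse}) to the vector $(\sqrt{t_j}m_j)_{j\leq i}$. It shows that
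$$
\sum_{j\leq i}t_ja_{ij}(x)=\lim_{s\to\infty}\lim_{\tau\to0}\frac{(\Psi_{(s+1)\mathbf t}-\Psi_{s\mathbf t})(\tau xx^T)}{\tau}.
$$
This is a finite limit of quadratic forms, and so is one itself. Varying $\mathbf t$ shows that each $a_{ij}$ is a nonnegative quadratic form.

\emph{Step 3: three inequalities.} Write $a_i=a_{ii}$. We claim that, for $x\in\R^{i-1}$,
\begin{align}
a_i(0,\dots,0,1)&\leq w_i/D_i,\label{eq:q1}\\
a_i(x,0)&\leq\lambda_i^2a_{i-1}(x),\label{eq:q2}\\
\Big(\sum_{j<i}b_{ij}x_j\Big)^2&\leq\frac{\sigma_i^2}{v_i}\,a_{i-1}(x),\label{eq:q3}
\end{align}
the last two for $i\geq2$. Inequality (\ref{eq:q1}) follows from (\ref{eq:B}) with $U=\cS_{i-1}$, and (\ref{eq:immse}).

For the direction $(x,0)$, the observation $(S_0,V,T_{\mathbf t})$ includes $S_i$, so (\ref{eq:C}) applies. Put $p=a_{i,i-1}(x,0)$ and $q=a_i(x,0)$. Using (\ref{eq:immse}) and passing to the limit gives
$$
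\frac{w_i}{v_i^2}\,p+\frac q{w_i}\leq\frac2{v_i}\sqrt{pq}.
$$
This forces $q=\lambda_i^2p$. Further conditioning reduces the error, so $p\leq a_{i-1}(x)$, and (\ref{eq:q2}) follows.

For (\ref{eq:q3}), let $U=(S_0,V,T_{\mathbf t})$ be the observation that defines $a_{i-1}(x)$, and let $A=[L_i]_{1/\sigma_i^2}$. By (\ref{eq:A}) and (\ref{eq:immse}),
$$
\Delta(L_i|U,A)\leq\frac{\sigma_i^2}{v_i}\Delta(m_{i-1}|U)+o(1).
$$
Given $(V,A)$, the vector $L_i$ has independent Gaussian entries of variance $\tau(\sum_jb_{ij}x_j)^2+O(\tau^2)$. Moreover,
$$
\Lim_k\tfrac2kI(L_i;S_0,T_{\mathbf t}|V,A)\leq\Psi_{\mathbf t}(\tau xx^T)=O(\tau).
$$
By the Gaussian rate-distortion bound, $\Lim_k\Delta(L_i|U,A)$ is at least that variance times $e^{-O(\tau)}$. Dividing by $\tau$ and taking limits proves (\ref{eq:q3}).

\emph{Step 4: the vectors.} For $y\in\R^i$, let $\Gamma_i(y)=a_i(x)$, where $x_j=q_jy_j/\pi_i$. By (\ref{eq:beta}), inequalities (\ref{eq:q1})--(\ref{eq:q3}) become
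\begin{gather*}
\Gamma_i(0,\dots,0,1)\leq1,\qquad\Gamma_i(y,0)\leq\Gamma_{i-1}(y),\\
\Big(\sum_{j<i}\beta_{ij}y_j\Big)^2\leq\Gamma_{i-1}(y),\qquad y\in\R^{i-1}.
\end{gather*}
Define $\hat\Gamma_1=\Gamma_1$ and
$$
\hat\Gamma_i(y,y_i)=\Gamma_i(y,y_i)+\hat\Gamma_{i-1}(y)-\Gamma_i(y,0).
$$
By induction, $\hat\Gamma_i\geq\Gamma_i\geq0$, the form $\hat\Gamma_i$ extends $\hat\Gamma_{i-1}$, and its diagonal entries are at most one. Hence $\hat\Gamma_{K-1}(y)=|\sum_jy_jg_j|^2$ for some vectors with $|g_j|\leq1$. For each $i$, the map $\sum_{j<i}y_jg_j\mapsto\sum_{j<i}\beta_{ij}y_j$ is then a well-defined linear functional of norm at most one. It is represented by a vector $f_i$ with $|f_i|\leq1$, so $\gamma(\bD)\leq1$.
\hspace*{\fill}$\blacksquare$\par

\begin{thebibliography}{99}
\bibitem{Bross} S. Bross, A. Lapidoth, and S. Tinguely, ``Broadcasting correlated Gaussians,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010; arXiv:0710.5376.
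\bibitem{Tian} C. Tian, S. Diggavi, and S. Shamai, ``The achievable distortion region of sending a bivariate Gaussian source on the Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1006.0644.
\bibitem{Sound} R. Soundararajan and S. Vishwanath, ``Hybrid coding for Gaussian broadcast channels with Gaussian sources,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{Hamid} H. Behroozi, F. Alajaji, and T. Linder, ``On the performance of hybrid digital-analog coding for broadcasting correlated Gaussian sources,'' \emph{IEEE Trans. Commun.}, vol. 59, 2011.
\bibitem{Gao} Y. Gao and E. Tuncel, ``Separate source-channel coding for broadcasting correlated Gaussians,'' arXiv:1104.0230, 2011.
\bibitem{Nayak} J. Nayak and E. Tuncel, ``Successive coding of correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{Koken} E. K\"oken and E. Tuncel, ``Joint source-channel coding for broadcasting correlated sources,'' \emph{IEEE Trans. Commun.}, vol. 65, 2017.
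\bibitem{Song} L. Song, J. Chen, and C. Tian, ``Broadcasting correlated vector Gaussians,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Matched} C. Tian, J. Chen, S. Diggavi, and S. Shamai, ``Matched multiuser Gaussian source-channel communications via uncoded schemes,'' arXiv:1502.05428, 2015.
\bibitem{Minero} P. Minero, S. H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Reznic} Z. Reznic, M. Feder, and R. Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Bergmans} P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{CostaEPI} M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{Woerdeman} H. J. Woerdeman, ``The lower order of lower triangular operators and minimal rank extensions,'' \emph{Integral Equations Operator Theory}, vol. 10, 1987.
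\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{CostaDPC} M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{SongCuff} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1504.04419.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
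\bibitem{Bai} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\end{thebibliography}

\end{document}
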